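\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ones}{\mathbf{1}}
\newcommand{\rf}{\mathrm{f}}
\newcommand{\rj}{\mathrm{j}}
\newcommand{\ru}{\mathrm{u}}
\newcommand{\bt}{{\boldsymbol{\tau}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\He}{He}

\begin{document}

\begin{frontmatter}

\title{Exact master stability conditions for hybrid multi-agent systems with distinct flow and jump graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study identical linear agents that interact through one fixed graph while flowing and through another at common jump times, with dwell times in a compact interval. The two Laplacians need not commute, so the network does not split into modes. We show that its worst case over a class of graphs is nevertheless given exactly by a test that does not involve the number of agents. Over all pairs of digraphs with given in-degree bounds, the worst growth factor is determined by the 1-radius of the Taylor coefficients of a transfer matrix. For integer bounds, simple unweighted digraphs approach it. This yields a necessary and sufficient condition for multi-consensus on every pair of weighted digraphs with in-degrees strictly below the bounds, with no connectivity assumption. Over all pairs of weighted undirected graphs with given spectral bounds, possibly only jointly connected, the worst growth factor is determined by a frequency-dependent linear matrix inequality. Periodic jumps require one test, and aperiodic jumps require one for each finite pattern of dwell times.
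\end{abstract}

\begin{keyword}
Multi-agent systems; Hybrid systems; Multi-consensus; Master stability function; Joint spectral radius.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A consensus protocol is usually designed before its communication graph is known. For a single graph this is possible because the network splits into agent-sized modes, one for each Laplacian eigenvalue. Testing these modes over a region of the complex plane certifies the protocol on infinitely many networks at once. This is the master stability approach \citep{pecora,fax}.

In a hybrid network, continuous measurements and intermittent messages may travel along different links. \citet{cm21} modelled this by a flow digraph and a jump digraph. For scalar integrators, and without connectivity assumptions, they related the asymptotic clusters to partitions that are almost equitable for both digraphs, following \citet{monaco}. They proposed non-scalar agents and state-driven jumps as the next problems. Related work gives sufficient conditions for scalar agents with resets \citep{bragagnolo} and designs for linear hybrid agents on a fixed graph \citep{cm24}.

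The obstacle for non-scalar agents is that two Laplacians generally have no common modes. It arises in all networks with several interaction layers. Exact reductions are known when the Laplacians commute or have a common block or triangular form \citep{sorrentino,irving,berner}. Otherwise, one has sufficient Lyapunov conditions \citep{wu} and mean-field approximations \citep{delgenio}. Recent master stability results still need a common eigenbasis or a common triangular form to be exact \citep{jeter,barioni}.

We remove this restriction for the question that a designer faces: does the protocol work on \emph{every} pair of graphs in a given class? For identical linear agents, fixed graphs and common jumps with dwell times in a compact interval, we obtain three results.
\begin{itemize}
\item We determine the worst growth factor over all pairs of digraphs with given in-degree bounds (Theorem~\ref{th:growth}). For periodic jumps that exchange a scalar signal, the test is the sum of the moduli of the Taylor coefficients of one transfer function.
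\item We characterize the protocols that achieve multi-consensus on all pairs of weighted digraphs with in-degrees strictly below given bounds (Theorem~\ref{th:multi}). No connectivity is assumed, and the convergence extends to state-driven jumps that respect the dwell-time bounds.
\item We determine the worst growth factor over all pairs of weighted undirected graphs with given bounds on their spectra and on the connectivity of their union (Theorem~\ref{th:undirected}). This case allows exponentially unstable agents.
\end{itemize}
In the aperiodic case, each condition ranges over all finite patterns of dwell times.

The tests have relatives in robust control. An $\ell^1$ small-gain condition is necessary against time-varying perturbations \citep{dahleh}. The multipliers in Theorem~\ref{th:undirected} extend the scalings of \citet{fan}, and scalings are known to be lossless against noncommuting contractions \citep{ball,shalit}. Convex hulls of Nyquist plots appear in \citet{lestas}. Laplacians, however, are constant in time and have a sign pattern, and it is not evident that they can be as harmful as general perturbations. For instance, the worst-case analysis of \citet{colla}, whose Gram matrix constraints we adapt, drops the sign pattern as a relaxation. Our necessity proofs construct actual graphs whose solutions grow at rates arbitrarily close to the predicted one.

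Section~\ref{sec:review} collects background. Sections~\ref{sec:model} and~\ref{sec:problem} describe the networks and state the problem. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusions} concludes.

\medskip
\emph{Notations.} The spectrum and spectral radius of $Z$ are $\sigma(Z)$ and $\rho(Z)$, and $\He Z=(Z+Z^*)/2$. Unless stated otherwise, $\|\cdot\|$ is the maximum norm or the matrix norm it induces, so stochastic matrices have norm one. The vector of ones is $\ones$ and the coordinate vectors are $e_l$. For a matrix power series $P(\lambda)=\sum_kP_k\lambda^k$ and a square matrix $X$, we write $P(X)=\sum_kX^k\otimes P_k$. For a word $w=w_1\cdots w_\ell$ of length $|w|=\ell$, we write $H_w=H_{w_1}\cdots H_{w_\ell}$. The index $q$ ranges over $\{\rf,\rj\}$.

\section{Review on digraphs and matrix products}\label{sec:review}

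\subsection{Laplacians, reaches and almost equitable partitions}

A digraph on $\{1,\dots,N\}$ is given by weights $a_{il}\ge0$, $i\ne l$. It is \emph{simple unweighted} if all weights are $0$ or $1$. Node $l$ is a neighbor of $i$ if $a_{il}>0$, the in-degree of $i$ is $\sum_la_{il}$, and the Laplacian is $(Lv)_i=\sum_la_{il}(v_i-v_l)$. We denote by $\bar L$ the map induced by $L$ on the disagreement space $\CC^N/\CC\ones$.

A \emph{reach} is a maximal set of nodes reachable from a single node. A digraph is \emph{rooted} if it has only one reach. The exclusive part $\mathcal H_i$ of the $i$th reach consists of the nodes that lie in no other reach, and the remaining nodes form the common part $\mathcal C$ \citep{caughman}. All neighbors of a node of $\mathcal H_i$ lie in $\mathcal H_i$, and $\mathcal H_i$ induces a rooted digraph.

A partition $\pi$ is an \emph{almost equitable partition} (AEP) if the space $\mathcal P(\pi)$ of vectors that are constant on its cells is $L$-invariant. Given two digraphs on the same nodes, form $\mathcal H_1,\mathcal H_2,\dots,\mathcal C$ in their union. Let $\pi^\star$ be the coarsest refinement of this partition that is an AEP of both digraphs. It exists because the spaces $\mathcal P(\pi)$ of such refinements are closed under intersection. Each $\mathcal H_i$ is a cell of $\pi^\star$, since splitting only $\mathcal C$ into singletons gives a common AEP.

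\subsection{The joint spectral radius and the 1-radius}

The joint spectral radius of a compact set $\mathcal M$ of matrices is
\[
\lim_{\ell\to\infty}\ \max_{M_i\in\mathcal M}\|M_\ell\cdots M_1\|^{1/\ell}.
\]
We use the following facts \citep{berger,jungers}.
\begin{description}
\item[(F1)] All infinite products tend to zero if and only if the joint spectral radius is less than one. The convergence is then uniform and exponential.
\item[(F2)] It equals the supremum of $\rho(M_p\cdots M_1)^{1/p}$ over all finite products.
\item[(F3)] For a block triangular family, it is the largest joint spectral radius of a diagonal block.
\end{description}

The \emph{1-radius} of a countable family $(H_k)$ with $\sum_k\|H_k\|<\infty$ is
\[
\rho_1(H_k)=\lim_{\ell\to\infty}\Big(\sum_{|w|=\ell}\|H_w\|\Big)^{1/\ell}.
\]
Up to normalization, it is due to \citet{jia} and \citet{wang}. For scalars it equals $\sum_k|H_k|$. By submultiplicativity, both limits above are infima, so both radii are upper semicontinuous. The next fact is a version of the theorem of \citet{vesentini}.

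\begin{prop}\label{prop:sub}
The 1-radius of a holomorphic $\ell^1$-valued family $(H_k(z))$ is subharmonic in $z$. So is the joint spectral radius of $\{M_\tau(z):\tau\in\mathcal I\}$, if $\mathcal I$ is compact and $M_\tau(z)$ is jointly continuous and holomorphic in $z$.
\end{prop}

\begin{proof}
Let $f_\ell(z)$ be the sum, or the maximum, of the norms of the products of length $\ell$. It is continuous, and $\log f_\ell$ is subharmonic because this holds for norms of Banach-valued holomorphic functions. Thus $f_\ell^{1/\ell}$ is subharmonic, and it decreases to the radius along $\ell=1,2,4,\dots$
\end{proof}

\section{Hybrid multi-agent systems with linear agents}\label{sec:model}

Consider $N$ agents with states $x_i\in\RR^n$, a flow digraph with Laplacian $L_\rf$, and a jump digraph with Laplacian $L_\rj$. The stacked state obeys
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x&=(I\otimes A-L_\rf\otimes B)x, && t\notin\{t_1,t_2,\dots\},\\
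x^+&=(I\otimes E-L_\rj\otimes FC)x, && t\in\{t_1,t_2,\dots\}.
\end{aligned}
\end{equation}
Here $A,B,E\in\RR^{n\times n}$, $F\in\RR^{n\times m}$ and $C\in\RR^{m\times n}$ are arbitrary, and $Cx_i$ is the signal exchanged at jumps. A jump sequence is \emph{admissible} if all dwell times $t_{k+1}-t_k$ lie in $\mathcal I=[\tau_{\min},\tau_{\max}]$, where $0<\tau_{\min}\le\tau_{\max}$. Periodic jumps correspond to $\tau_{\min}=\tau_{\max}$.

\begin{defi}
The network reaches \emph{consensus} if $x_i-x_l\to0$ for all $i,l$, all initial states and all admissible jump sequences. It reaches \emph{multi-consensus} if this holds whenever $i$ and $l$ lie in the same cell of $\pi^\star$.
\end{defi}

For square matrices $X,Y$ of equal size, possibly scalars, put
\[
M_\tau(X,Y)=e^{\tau(I\otimes A-X\otimes B)}(I\otimes E-Y\otimes FC).
\]
The \emph{growth factor} $g(X,Y)$ is the joint spectral radius of $\{M_\tau(X,Y):\tau\in\mathcal I\}$. The states just before consecutive jumps are related by $M_\tau(L_\rf,L_\rj)$. By (F1), consensus is therefore equivalent to $g(\bar L_\rf,\bar L_\rj)<1$. Multi-consensus is equivalent to the same inequality on $\CC^N/\mathcal P(\pi^\star)$.

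\section{The worst-case consensus problem}\label{sec:problem}

We seek the supremum of $g(\bar L_\rf,\bar L_\rj)$ over a class of pairs of graphs of arbitrary order $N\ge2$. Each class involves two numbers $d_\rf,d_\rj>0$, which bound either in-degrees or eigenvalues.

A \emph{pattern} is a finite sequence $\bt=(\tau_1,\dots,\tau_p)$ in $\mathcal I$. By (F2),
\begin{equation}\label{eq:bw}
g=\sup_\bt g_\bt,\qquad g_\bt=\rho(M_{\tau_p}\cdots M_{\tau_1})^{1/p}.
\end{equation}
Suprema can be interchanged, so it suffices to treat each pattern. We use the standard cyclic form of a periodic system. With $e_{p+1}=e_1$, set
\begin{gather*}
\Phi(\lambda)=\sum_{l=1}^pe_{l+1}e_l^\top\otimes e^{\tau_l(A-\lambda B)},\qquad \hat C=I_p\otimes C,\\
P(\lambda)=\Phi(\lambda)\big(I_p\otimes(E-d_\rj FC)\big),\qquad Q(\lambda)=\Phi(\lambda)(I_p\otimes F),\\
\hat M(X,Y)=P(X)+Q(X)\big((d_\rj I-Y)\otimes\hat C\big).
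\end{gather*}
Up to a permutation of coordinates, $\hat M(X,Y)$ is block cyclic with blocks $M_{\tau_l}(X,Y)$. Hence $g_\bt=\rho(\hat M)$. All our tests concern the $pm\times pm$ transfer matrix
\begin{equation}\label{eq:H}
H(z,\lambda)=\hat C\,(zI-P(\lambda))^{-1}Q(\lambda).
\end{equation}
For periodic jumps only $p=1$ is needed.

\begin{prop}\label{prop:loop}
Suppose $z\notin\sigma(P(\lambda))$ for all $\lambda\in\sigma(X)$, and write $H(z,X)=(I\otimes\hat C)(zI-P(X))^{-1}Q(X)$. Then $z\in\sigma(\hat M(X,Y))$ if and only if $1$ is an eigenvalue of $H(z,X)\big((d_\rj I-Y)\otimes I\big)$.
\end{prop}

\begin{proof}
Triangularizing $X$ shows that $zI-P(X)$ is invertible. Factor it out of $zI-\hat M(X,Y)$ and use $\det(I-ZZ')=\det(I-Z'Z)$.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{The worst growth factor over digraphs}

Let $\DD_q=\{\lambda:|\lambda-d_q|\le d_q\}$. Fix a pattern and put $r_0=\max_{\lambda\in\DD_\rf}\rho(P(\lambda))$. For $|z|>r_0$, define $H_k(z)$ and the \emph{master stability function} $\Lambda$ by
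\begin{equation}\label{eq:Lambda}
d_\rj H\big(z,d_\rf(1-\zeta)\big)=\sum_{k\ge0}H_k(z)\zeta^k,\qquad \Lambda(z)=\rho_1(H_k(z)).
\end{equation}
On each set $|z|\ge r>r_0$, Cauchy's estimate gives $\|H_k(z)\|\le c\beta^{-k}/|z|$ for some $c$ and some $\beta>1$. So $\Lambda$ is subharmonic and tends to zero at infinity. Set
\[
R_\bt=\sup\big(\{r_0\}\cup\{|z|:\ |z|>r_0,\ \Lambda(z)>1\}\big),\qquad R=\sup_\bt R_\bt .
\]

\begin{theorem}\label{th:growth}
Over all pairs of digraphs with in-degrees at most $d_\rf$ and $d_\rj$, respectively,
\[
\sup g_\bt(\bar L_\rf,\bar L_\rj)=R_\bt\quad\text{for every pattern }\bt,\qquad \sup g(\bar L_\rf,\bar L_\rj)=R .
\]
The suprema are unchanged if the union is required to be rooted. If $d_\rf$ and $d_\rj$ are integers, both digraphs may in addition be required to be simple unweighted.
\end{theorem}

The proof needs a way to turn growth of norms into an eigenvalue. The following analogue of the trace formula of \citet{chen} provides it.

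\begin{prop}\label{prop:trace}
If $\rho_1(H_k)>1$, then the sums $\sum_{|w|=\ell}|\tr H_w|$, $\ell\ge1$, are unbounded.
\end{prop}

\begin{proof}
Let $\mathcal A$ be the unital algebra generated by the $H_k$. Choose a finite set $\mathcal U$ of words such that the $H_u$, $u\in\mathcal U$, span $\mathcal A$. Define a seminorm on $\mathcal A$ by $s(Z)=\sum_{u\in\mathcal U}|\tr(ZH_u)|$. Put $\mathcal A$ in block triangular form with irreducible diagonal blocks, and let $Z^\circ$ denote the block diagonal part of $Z$.

Suppose $s(Z)=0$. For every $Z'\in\mathcal A$, all positive powers of $Z'Z$ have trace zero, so $Z'Z$ is nilpotent. If $Zv\ne0$ in some diagonal block, irreducibility would give $Z'$ with $Z'Zv=v$ in that block, which is impossible. Thus $Z^\circ=0$. Since $\mathcal A$ has finite dimension, there is $c$ with $\|Z^\circ\|\le c\,s(Z)$ on $\mathcal A$.

If the sums of traces were bounded, the sums $\sum_{|w|=\ell}s(H_w)$ would be bounded too. This would give $\rho_1(H_k^\circ)\le1$. Block diagonal similarities bring $(H_k)$ arbitrarily close to $(H_k^\circ)$ in $\ell^1$ and preserve the 1-radius. Upper semicontinuity would then give $\rho_1(H_k)\le1$.
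\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:growth}]
By \eqref{eq:bw}, we may fix $\bt$. Write $X=d_\rf(I-U)$ and $Y=d_\rj(I-V)$. If $\rho(U)\le1$ and $|z|>r_0$, Proposition~\ref{prop:loop} reads
\begin{equation}\label{eq:loop}
z\in\sigma(\hat M(X,Y))\iff1\in\sigma(\mathcal L(z)),\qquad \mathcal L(z)=\sum_{k\ge0}U^kV\otimes H_k(z).
\end{equation}

\emph{Step 1: upper bound.} On $|z|>R_\bt$ we have $\Lambda\le1$. Since $\Lambda$ vanishes at infinity, the maximum principle gives
\begin{equation}\label{eq:strict}
\Lambda(z)<1\qquad\text{for }|z|>R_\bt .
\end{equation}
If $\|U\|,\|V\|\le1$, then $\|\mathcal L(z)^\ell\|\le\sum_{|w|=\ell}\|H_w(z)\|$, so $\rho(\mathcal L(z))\le\Lambda(z)$. Therefore
\begin{equation}\label{eq:upper}
g_\bt(X,Y)\le R_\bt\qquad\text{whenever }\|U\|,\|V\|\le1 .
\end{equation}
This covers all digraphs in the class, because $I-L_q/d_q$ is stochastic. Passing to the disagreement space cannot increase the spectral radius.

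\emph{Step 2: extremal matrices.} Call a matrix a \emph{selector} if each row is zero or has a single nonzero entry, of modulus one. Given $r<R_\bt$, we construct selectors $U,V$ with $g_\bt(X,Y)>r$.

If $r<r_0$, take scalars $V=0$ and $U=\zeta$, where $|\zeta|=1$ and $\rho(P(d_\rf(1-\zeta)))=r_0$. Such a $\zeta$ exists by the maximum principle.

Otherwise there is $z$ with $|z|>r\ge r_0$ and $\Lambda(z)>1$. Proposition~\ref{prop:trace} gives integers $\ell,K$ and numbers $c_w$ of modulus one such that
\[
Z=\sum_{w\in\{0,\dots,K\}^\ell}c_wH_w(z)
\]
has trace greater than $pm$. Hence $\rho(Z)>1$. Index coordinates by pairs $(u,k)$, where $0\le k\le K$ and $u$ is a word over $\{0,\dots,K\}$ of length less than $\ell$. With $\emptyset$ the empty word, define
\begin{align*}
(Uv)(u,k)&=\begin{cases}v(u,k+1),&k<K,\\0,&k=K,\end{cases}\\
(Vv)(u,k)&=\begin{cases}v(uk,0),&|u|<\ell-1,\\c_{uk}\,v(\emptyset,0),&|u|=\ell-1.\end{cases}
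\end{align*}
Then $(U^kVv)(u,0)$ equals $(Vv)(u,k)$ for $k\le K$ and vanishes for $k>K$. For vector-valued $v$, it follows that
\[
(\mathcal L(z)^\ell v)(\emptyset,0)=Z\,v(\emptyset,0),
\]
so $\rho(\mathcal L(z))>1$. Keep $U,V$ fixed. Since $\mathcal L(tz)\to0$ as $t\to\infty$, there is $t>1$ with $\rho(\mathcal L(tz))=1$. Multiplying $V$ by a number of modulus one makes $1$ an eigenvalue of $\mathcal L(tz)$. By \eqref{eq:loop}, $g_\bt(X,Y)\ge t|z|>r$.

\emph{Step 3: from selectors to digraphs.} By continuity, we may assume that the nonzero entries of $U$ and $V$ are powers of $\omega=e^{2\pi\mathrm i/\nu}$ for some integer $\nu$. Let $\Omega$ consist of a point $o$ and all pairs $(i,a)$, where $i$ is a row index and $a\in\mathbb Z/\nu\mathbb Z$. Define $\phi_\rf:\Omega\to\Omega$ by $\phi_\rf(i,a)=(i',a+b)$ if $U_{ii'}=\omega^b$, and send every other point to $o$. Define $\phi_\rj$ from $V$ in the same way.

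Give each $y\in\Omega$ the flow neighbor $\phi_\rf(y)$ with weight $d_\rf$ and the jump neighbor $\phi_\rj(y)$ with weight $d_\rj$, omitting loops. The injective map $J$ given by $(Jv)(i,a)=\omega^av_i$ and $(Jv)(o)=0$ satisfies $L_\rf J=JX$ and $L_\rj J=JY$. Thus $g_\bt(L_\rf,L_\rj)>r$.

If the bounds are integers, replace each $y$ by a cell of $d_\rf+d_\rj$ nodes. In digraph $q$, give each node of this cell $d_q$ neighbors, other than itself, in the cell of $\phi_q(y)$, all with weight one. The cells form a common AEP, and on vectors constant on cells the new Laplacians act as the old ones. So the inequality persists.

\emph{Step 4: a rooted union.} Both Laplacians are block triangular along the strongly connected components of the union. Hence $g_\bt>r$ for the pair of diagonal blocks of some component $\mathcal K$.

Suppose that $\mathcal K$ has outside neighbors. Keep only $\mathcal K$, these neighbors and the edges that end in $\mathcal K$. Join the outside neighbors by a directed flow path with weights $\min\{1,d_\rf\}$. The union is now rooted. The vectors supported on $\mathcal K$ form an invariant subspace that embeds in the disagreement space, so $g_\bt(\bar L_\rf,\bar L_\rj)>r$.

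Suppose that $\mathcal K$ has no outside neighbors. Then it is itself a rooted network, and either $g_\bt>r$ on its disagreement space or $g_\bt(0,0)>r$. In the latter case, take an empty jump digraph and a long directed flow ring with weights $\min\{1,d_\rf\}$. Such rings have nonzero Laplacian eigenvalues arbitrarily close to zero, and continuity completes the proof.
\end{proof}

\begin{remark}
Spectral radii of Kronecker sums such as $\mathcal L(z)$ were proposed as lower bounds for the 1-radius by \citet{ogura}. Step 2 shows that nothing is lost by using such bounds, even when all the weights have the form $U^kV$ with two selectors.
\end{remark}

\begin{remark}
Let $p=m=1$. Testing all scalar modes in $\DD_\rf\times\DD_\rj$ amounts to replacing $\Lambda(z)=\sum_k|H_k(z)|$ by $\max_{|\zeta|=1}|\sum_kH_k(z)\zeta^k|$. A second digraph thus turns a supremum norm into an $\ell^1$ norm of coefficients. The reason is that it can supply a separately chosen phase at each distance $k$ along the flow digraph.
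\end{remark}

\subsection{Convergence to multi-consensus on arbitrary digraphs}

For agents with a persistent motion, such as integrators or oscillators, $R\ge g(0,0)\ge1$. The relevant case is then $R=1$, where Theorem~\ref{th:growth} only excludes exponential divergence. It turns out that two tests on two-agent networks complete the characterization.

\begin{theorem}\label{th:multi}
Consider \eqref{eq:sys} on pairs of weighted digraphs with in-degrees strictly less than $d_\rf$ and $d_\rj$, respectively. The following are equivalent.
\begin{description}
\item[(i)] Every such pair reaches multi-consensus.
\item[(ii)] Every such pair with a rooted union reaches consensus.
\item[(iii)] $R\le1$, \ $g(d_\rf/2,0)<1$ \ and \ $g(0,d_\rj/2)<1$.
\end{description}
When they hold, the convergence of each network is exponential, uniformly over admissible jump sequences.
\end{theorem}

\begin{proof}
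\emph{(i)$\Leftrightarrow$(ii).} If the union is rooted, $\pi^\star$ has one cell, so (i) implies (ii). Conversely, let $\mathcal Z$ be the invariant space of vectors supported on $\mathcal C$, and let $\mathcal Q=\mathcal P(\pi^\star)+\mathcal Z$. The space $\CC^N/\mathcal Q$ is the direct sum of the disagreement spaces of the rooted networks $\mathcal H_i$. The space $\mathcal Q/\mathcal P(\pi^\star)$ is a quotient of $\mathcal Z$. In turn, $\mathcal Z$ is isomorphic to the disagreement space of the rooted network obtained by merging all the $\mathcal H_i$ into one node. These networks obey the degree bounds, so (ii) and (F3) give (i). The last claim of the theorem follows from (F1).

\emph{(ii)$\Rightarrow$(iii).} If $R>1$, Theorem~\ref{th:growth} gives a pattern and a pair with rooted union for which $g_\bt(\bar L_\rf,\bar L_\rj)>1$. Slightly reducing all weights contradicts (ii). The other two inequalities express consensus of two agents joined by a single flow edge or by a single jump edge.

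\emph{(iii)$\Rightarrow$(ii).} Fix a pair with rooted union. We find $r<1$ such that $g_\bt(\bar L_\rf,\bar L_\rj)\le r$ for all patterns.

\emph{Step 1: scalar modes.} By \eqref{eq:upper}, $g(\lambda,\mu)\le1$ on $\DD_\rf\times\DD_\rj$. By (iii) and the maximum principle, $g(\lambda,0)<1$ and $g(0,\mu)<1$ for all interior points $\lambda$ and $\mu$. For interior $\lambda$, upper semicontinuity gives $g(\lambda,\mu)<1$ for $\mu$ near zero. The maximum principle extends this to all interior $\mu$.

Now decrease $d_\rf$ and $d_\rj$ slightly, keeping them above the in-degrees of the given pair, and define all objects with the new values. By Theorem~\ref{th:growth}, we still have $R\le1$. Apart from the origin, each new disc lies in the interior of the old one. Hence $g<1$ on the compact set
\[
(\DD_\rf\times\{d_\rj\})\cup(\{d_\rf\}\times\DD_\rj).
\]
Near each point of this set, all products of some fixed length have norm at most $1/2$. So there are $c$ and $\kappa_0<1$ such that $\|\hat M(\lambda,\mu)^\ell\|\le c\kappa_0^\ell$ on a neighborhood of the set, for all $\ell$ and all patterns.

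Fix $\kappa\in(\kappa_0,1)$. The corresponding resolvents are uniformly bounded on $|z|\ge\kappa$. We have $P(\lambda)=\hat M(\lambda,d_\rj)$ and, by the matrix inversion lemma,
\[
(I-\zeta H_0(z))^{-1}=I+\zeta d_\rj\hat C\big(zI-\hat M(d_\rf,d_\rj(1-\zeta))\big)^{-1}Q(d_\rf).
\]
Apply Cauchy's estimate in $\zeta$ to this identity and to \eqref{eq:Lambda}. We obtain $c_1$ and $\beta>1$, independent of the pattern, such that
\begin{equation}\label{eq:tails}
\|H_k(z)\|\le c_1\beta^{-k},\qquad\|H_0(z)^k\|\le c_1\beta^{-k}\qquad(k\ge0,\ |z|\ge\kappa).
\end{equation}

\emph{Step 2: alternating blocks.} The matrices $W_q=I-L_q/d_q$ are stochastic and have positive diagonals. Take $U=\bar W_\rf$ and $V=\bar W_\rj$ in \eqref{eq:loop}. By \eqref{eq:tails}, $I-V\otimes H_0$ is invertible, and
\begin{equation}\label{eq:factor}
I-\mathcal L=(I-\mathcal L')(I-V\otimes H_0),\qquad \mathcal L'=\sum_{k,l\ge1}U^kV^l\otimes H_kH_0^{l-1}.
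\end{equation}
For a tuple $b=(k_1,l_1,\dots,k_{N-1},l_{N-1})$ of positive integers with sum $s(b)$, define the ordered products
\[
W_b=\prod_{i=1}^{N-1}W_\rf^{k_i}W_\rj^{l_i},\qquad G_b=\prod_{i=1}^{N-1}H_{k_i}H_0^{l_i-1}.
\]
Then $(\mathcal L')^{N-1}=\sum_b\bar W_b\otimes G_b$. Moreover $\|G_b(z)\|\le c_2\beta^{-s(b)}$ on $|z|\ge\kappa$, with $c_2$ independent of the pattern. Choose positive integers $D$ and $K$ such that
\[
\sum_{s(b)>D}c_2\beta^{-s(b)}\le\tfrac12,\qquad \kappa^K\sum_bc_2\beta^{-s(b)}\le\tfrac12 .
\]
Call $b$ \emph{short} if $s(b)\le D$. Put $G_b'(z)=z^KG_b(z)$ for short $b$, and $G_b'=G_b$ otherwise.

On $|z|=\kappa$ we have $\rho_1(G'_b(z))\le\sum_b\|G_b'(z)\|\le1$. For $|z|>1$, \eqref{eq:strict} gives $\sum_w\|H_w(z)\|<\infty$, where the sum runs over all words. Distinct sequences of tuples correspond to distinct words, because each factor $H_kH_0^{l-1}$ starts with its only nonzero letter. Hence $\rho_1(G_b(z))\le1$ and $\rho_1(G_b'(z))\le|z|^K$ for $|z|>1$. Apply the maximum principle on $\kappa\le|z|\le1+\eta$ and let $\eta\to0$. This gives
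\begin{equation}\label{eq:annulus}
\rho_1(G_b'(z))\le1\qquad(\kappa\le|z|\le1).
\end{equation}

\emph{Step 3: contraction by the network.} Let $\varepsilon\in(0,1)$ be the least positive entry of $W_\rf$ and $W_\rj$. Each $W_\rf^kW_\rj^l$ with $k,l\ge1$ is positive on the diagonal and on every edge of the union. So the column of $W_b$ indexed by a root is positive. For short $b$ its entries are at least $\varepsilon^D$, and therefore $\bar W_b=(1-\varepsilon^D)\bar W_b'$ for a stochastic matrix $W_b'$. Set
\[
r=\max\{\kappa,(1-\varepsilon^D)^{1/K}\}<1 .
\]
On $|z|=r$, in the quotient norm,
\[
\big\|\mathcal L'(z)^{(N-1)\ell}\big\|\le\sum_{b_1,\dots,b_\ell}\|G'_{b_1}(z)\cdots G'_{b_\ell}(z)\| .
\]
By \eqref{eq:annulus}, $\rho(\mathcal L'(z))\le1$ on this circle. Since $\mathcal L'$ vanishes at infinity, the maximum principle gives $\rho(\mathcal L'(z))<1$ for $|z|>r$. As $r_0\le\kappa_0<r$, \eqref{eq:loop} and \eqref{eq:factor} yield $g_\bt(\bar L_\rf,\bar L_\rj)\le r$. The number $r$ does not depend on $\bt$, so \eqref{eq:bw} proves (ii).
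\end{proof}

\begin{remark}
Suppose a state-dependent rule triggers the common jumps and keeps the dwell times in $\mathcal I$. Each of its solutions solves \eqref{eq:sys} for an admissible sequence. So (iii) guarantees multi-consensus under every such rule.
\end{remark}

\begin{remark}
Condition (iii) forces a form of positivity. Let the jumps be periodic, $m=1$ and $r_0<1$, and let the isolated agent $M_\tau(0,0)$ have an eigenvalue $z_0$ of modulus one. Taking $U=V=1$ in \eqref{eq:loop} gives $\sum_kH_k(z_0)=1$. If $R\le1$, then $\sum_k|H_k(z_0)|\le1$ by continuity. Thus the $H_k(z_0)$ must form a probability distribution, whatever the signs of the entries in \eqref{eq:sys}.
\end{remark}

\subsection{The worst growth factor over undirected graphs}

Theorem~\ref{th:multi} shows that degree bounds alone cannot guarantee consensus of exponentially unstable agents. We now add quantitative connectivity, for undirected graphs. Identify $\bar L_q$ with the restriction of $L_q$ to $\ones^\perp$, and require $(X,Y)=(\bar L_\rf,\bar L_\rj)$ to satisfy
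\begin{equation}\label{eq:class}
\delta_\rf I\preceq X\preceq d_\rf I,\qquad\delta_\rj I\preceq Y\preceq d_\rj I,\qquad X+Y\succeq\gamma I .
\end{equation}
We assume $0\le\delta_q<d_q$ and $0\le\gamma<\delta_\rf+d_\rj$. The choice $\delta_\rf=\delta_\rj=0<\gamma$ allows both graphs to be disconnected. In this subsection, norms are Hilbert space norms.

Fix a pattern and set
\[
r_0^\ru=\max_{\lambda\in[\delta_\rf,d_\rf]}\rho(P(\lambda)),\qquad \theta_1(\lambda)=d_\rj-\delta_\rj,\qquad \theta_2(\lambda)=\lambda+d_\rj-\gamma .
\]
Call a point $z$ with $|z|>r_0^\ru$ \emph{certified} if there are $\Pi_1,\Pi_2\in\CC^{pm\times pm}$ with $\He\Pi_1,\He\Pi_2\succeq0$ and
\begin{equation}\label{eq:lmi}
\sum_{\nu=1}^2\He\Big[\Pi_\nu\big(H(z,\lambda)-\theta_\nu(\lambda)^{-1}I\big)\Big]\prec0\qquad\text{for all }\lambda\in[\delta_\rf,d_\rf].
\end{equation}
Define
\[
R^\ru_\bt=\sup\big(\{r_0^\ru\}\cup\{|z|:\ |z|>r_0^\ru,\ z\text{ is not certified}\}\big).
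\]

\begin{theorem}\label{th:undirected}
Over all pairs of weighted undirected graphs satisfying \eqref{eq:class},
\[
\sup g_\bt(\bar L_\rf,\bar L_\rj)=R^\ru_\bt\quad\text{for every pattern }\bt,\qquad\sup g(\bar L_\rf,\bar L_\rj)=\sup_\bt R_\bt^\ru .
\]
Moreover, $R_\bt^\ru<1$ if and only if $r_0^\ru<1$ and every point of the unit circle is certified.
\end{theorem}

\begin{proof}
\emph{Step 1: arbitrary Hermitian matrices.} Let $|z|>r_0^\ru$. We show that $z$ is not certified exactly when $z\in\sigma(\hat M(X,Y))$ for some Hermitian pair satisfying \eqref{eq:class}.

We may take $X=\operatorname{diag}(\lambda_i)$ with $\lambda_i\in[\delta_\rf,d_\rf]$. Put $T=(d_\rj I-Y)^\top$ and $\Theta_\nu=\operatorname{diag}(\theta_\nu(\lambda_i))\succ0$. The conditions on $Y$ become $0\preceq T\preceq\Theta_\nu$ for $\nu=1,2$. By Proposition~\ref{prop:loop}, $z$ is an eigenvalue if and only if there is a nonzero matrix $S$, with columns $s_i$, such that $S=\Xi T$, where $\Xi$ has columns $H(z,\lambda_i)s_i$.

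Given $S$ and $\Xi$, such a $T$ exists if and only if
\begin{equation}\label{eq:gram}
Z=\Xi S^*\text{ is Hermitian and }Z\succeq S\Theta_\nu^{-1}S^*\quad(\nu=1,2).
\end{equation}
Necessity follows from $Z=\Xi T\Xi^*$ and $T\Theta_\nu^{-1}T\preceq T$. For sufficiency, take the minimal positive extension $T=S^*Z^\dagger S$, where $Z^\dagger$ is the pseudoinverse. By \eqref{eq:gram}, the range of $Z$ contains that of $S$, so $\Xi T=S$. Also, $(Z^\dagger)^{1/2}S\Theta_\nu^{-1/2}$ is a contraction, so $T\preceq\Theta_\nu$.

After normalizing $S$, we conclude that $z$ is an eigenvalue for some pair if and only if the convex hull of the compact set
\[
\Big\{\Big(\big(H(z,\lambda)-\theta_\nu(\lambda)^{-1}I\big)ss^*\Big)_{\nu=1,2}:\ \lambda\in[\delta_\rf,d_\rf],\ s^*s=1\Big\}
\]
meets the cone of pairs of Hermitian positive semidefinite matrices. The two are disjoint exactly when some functional $\operatorname{Re}\tr(\Pi_1Z_1+\Pi_2Z_2)$ is nonnegative on the cone and negative on the compact set. This is the definition of a certified point.

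The scalar pairs $(\lambda,d_\rj)$ satisfy \eqref{eq:class} and attain $r_0^\ru$. Hence $R^\ru_\bt$ is the supremum of $g_\bt$ over all Hermitian pairs satisfying \eqref{eq:class}. In particular, it is an upper bound for graphs.

\emph{Step 2: restoring the signs.} Let a Hermitian pair satisfy \eqref{eq:class}, and let $\hat M(X,Y)$ have an eigenvalue $z$ with $|z|>r$. We construct graphs in the class with $g_\bt>r$. If $g_\bt(d_\rf,d_\rj)>r$, two agents suffice, so assume otherwise.

Separating real and imaginary parts, we may take $X,Y$ real symmetric, of size $k$. Put $T_\rf=I-X/d_\rf$ and $T_\rj=I-Y/d_\rj$. Then \eqref{eq:class} reads
\begin{equation}\label{eq:T}
0\preceq T_q\preceq(1-\delta_q/d_q)I,\qquad d_\rf T_\rf+d_\rj T_\rj\preceq(d_\rf+d_\rj-\gamma)I .
\end{equation}
Multiplying both $T_q$ by a number slightly less than one preserves \eqref{eq:T} and moves $z$ only slightly. So we may assume $\|T_q\|<1$.

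Let $\xi$ be a standard Gaussian vector in $\RR^k$. On the $L^2$ space of its law, define
\[
(\Gamma_q\varphi)(y)=\mathbb E\,\varphi\big(T_qy+(I-T_q^2)^{1/2}\xi\big).
\]
This operator fixes constants and preserves nonnegativity. It is the second quantization of $T_q$ \citep[Chapter~4]{janson}: the Hermite decomposition identifies the mean-zero subspace $L^2_0$ with the orthogonal sum of the symmetric tensor powers of $\RR^k$ of orders $l\ge1$, and $\Gamma_q$ acts on the $l$th summand as $T_q^{\otimes l}$. Thus $\Gamma_q$ is self-adjoint and compact. Since
\[
0\preceq T_q^{\otimes l}\preceq T_q\otimes I^{\otimes(l-1)},
\]
the pair $(\Gamma_\rf,\Gamma_\rj)$ satisfies all of \eqref{eq:T} on $L_0^2$.

Let $\hat M_\infty=\hat M(d_\rf(I-\Gamma_\rf),d_\rj(I-\Gamma_\rj))$ on $L_0^2\otimes\CC^{pn}$. The summand $l=1$ shows that $z$ is an eigenvalue. The operator $\hat M_\infty$ is a compact perturbation of $I\otimes\hat M(d_\rf,d_\rj)$, whose spectral radius is at most $r$. So $z$ is isolated in $\sigma(\hat M_\infty)$.

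\emph{Step 3: finite graphs.} Partition $\RR^k$ into $N$ boxes of equal Gaussian measure, using dyadic quantiles in each coordinate. Let $\mathsf E_N$ be the orthogonal projection onto the functions constant on boxes. On these functions, $\mathsf E_N\Gamma_q\mathsf E_N$ is a symmetric stochastic matrix $W_q$. Hence $L_q=d_q(I-W_q)$ is the Laplacian of a weighted undirected graph. Compression preserves \eqref{eq:T}, so these graphs satisfy \eqref{eq:class}.

As the partition is refined, $\mathsf E_N\to I$ strongly. By compactness, $\mathsf E_N\Gamma_q\mathsf E_N\to\Gamma_q$ in norm. Consequently
\[
\hat M(\bar L_\rf,\bar L_\rj)\oplus\big(I\otimes\hat M(d_\rf,d_\rj)\big)\longrightarrow\hat M_\infty
\]
in norm. The Riesz projection for a small circle around $z$ is nonzero for $\hat M_\infty$ and depends continuously on the operator. So, for large $N$, the operator on the left has spectrum near $z$. This spectrum cannot come from the second summand, and therefore $g_\bt(\bar L_\rf,\bar L_\rj)>r$. Together with \eqref{eq:bw}, this proves both formulas.

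\emph{Step 4: the unit circle.} Suppose $r_0^\ru<1$ and the unit circle is certified. If $(X,Y)$ satisfies \eqref{eq:class}, so does $(X,tY+(1-t)d_\rj I)$ for $t\in[0,1]$. At $t=0$ the spectral radius of $\hat M$ is less than one, and by Step 1 no eigenvalue meets the unit circle as $t$ varies. Thus $g_\bt(X,Y)<1$, and by Step 1 every $z$ with $|z|\ge1$ is certified. The certified set is open, so $R_\bt^\ru<1$. The converse follows from the definition of $R^\ru_\bt$.
\end{proof}

\begin{remark}
Let $p=m=1$ and $\gamma=0$. By Step 1, $z$ is certified exactly when the \emph{convex hull} of the curve $\{H(z,\lambda):\delta_\rf\le\lambda\le d_\rf\}$ avoids the ray $[(d_\rj-\delta_\rj)^{-1},\infty)$. The test on scalar modes asks only that the curve itself avoid this ray.
\end{remark}

\begin{remark}
For a fixed pattern, the proofs of Theorems~\ref{th:growth} and~\ref{th:undirected} use only that $P$ and $Q$ are entire. With $P(\lambda)=A-\lambda B-d_\rj FC$, $Q=F$ and $\hat C=C$, they also give the worst growth factors of the two-layer network $x^+=(I\otimes A-L_\rf\otimes B-L_\rj\otimes FC)x$.
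\end{remark}

\section{Examples}\label{sec:examples}

\begin{example}
The integrators of \citet{cm21} have $A=0$, $B=E=C=1$ and $F=\alpha>0$. Put $a=\alpha d_\rj$. For $p=1$ we have $r_0=|1-a|$ and
\[
d_\rj H(z,d_\rf(1-\zeta))=\sum_{l\ge1}a(1-a)^{l-1}z^{-l}e^{-l\tau d_\rf(1-\zeta)} .
\]
Each exponential has nonnegative Taylor coefficients with sum one. So the maximum of $\Lambda$ on $|z|=r$ is $a/(r-|1-a|)$, and $R_\bt=a+|1-a|$. This number also bounds $\|M_\tau(L_\rf,L_\rj)\|$, so it equals $R$. Theorem~\ref{th:multi} reduces to the familiar condition $\alpha d_\rj\le1$.

This degree condition cannot be replaced by the spectral gain conditions in Proposition~3 of the arXiv version of \citet{cm21}. Let the jump digraph consist of two copies of the following six-node digraph: a hub listens to four nodes, these listen to a sixth node, and the sixth listens to the hub. Then $\sigma(L_\rj)=\{0,1,3\}$, and the spectral conditions allow every $\alpha<1/3$. In the flow digraph, let every non-hub node listen to the hub of the other copy. In the limit $\tau\to\infty$, each period multiplies the difference of the hub states by $1-8\alpha$. So the network diverges for $\alpha=0.3$ and large $\tau$.
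\end{example}

\begin{example}
Take $d_\rf=d_\rj=1$, period $\tau=\pi/4$, and
\[
A=0,\quad B=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad C=\begin{pmatrix}1&0\end{pmatrix},\quad F=0.7\,C^\top,\quad E=FC .
\]
Then $P=0$ and $H(z,\lambda)=0.7\cos(\tau\lambda)/z$. Every pair in the class with commuting Laplacians has growth factor at most $0.7\cosh(\pi/4)<0.93$. On the other hand, $\cos(\tau(1-\zeta))=(\cos\tau\zeta+\sin\tau\zeta)/\sqrt2$, so
\[
R=0.7\,e^{\pi/4}/\sqrt2>1.08 .
\]
Four agents attain this value. In the flow digraph, let node $i$ listen to $i+1$ modulo $4$. In the jump digraph, let $1$ listen to $0$ and $3$ listen to $2$. The post-jump state $(1,1,-1,-1)^\top\otimes e_1$ matches the signs of the Taylor coefficients, and each period multiplies it by $R$.
\end{example}

\begin{example}
Take $\tau=1$, $\alpha>0$, $0<\eta<1$, and
\[
B=e_3e_1^\top,\quad A=4B,\quad E=\begin{pmatrix}0&-\eta&4\alpha\\1&0&0\\0&0&0\end{pmatrix},\quad F=\alpha e_1,\quad C=e_3^\top .
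\]
Let $\delta_q=3$, $d_q=5$ and $\gamma=0$ in \eqref{eq:class}. The nonzero eigenvalues of $M_\tau(X,Y)$ are the roots of
\[
z^2-\alpha tz+\eta=0,\qquad t\in\sigma\big((4I-Y)(4I-X)\big).
\]
Both roots lie in the open unit disc exactly when $\alpha t$ lies inside the ellipse with real semi-axis $1+\eta$ and imaginary semi-axis $1-\eta$. Commuting pairs give $t\in[-1,1]$ and hence the condition $\alpha<1+\eta$. General symmetric pairs give $|t|\le1$, and two plane reflections give $t=\pm\mathrm i$. By Theorem~\ref{th:undirected} and Step 1 of its proof, the worst growth factor over graphs is less than one exactly when $\alpha<1-\eta$. The test on scalar modes thus overestimates the safe gain by the factor $(1+\eta)/(1-\eta)$, which is unbounded.

For a concrete case, let $\alpha=1$ and $\eta=1/2$, and let both graphs be triangles with edge weights $1,1,2$. If the heavy edges coincide, then $t=1$ and the agents reach consensus. If they differ, then $t=e^{\pm2\pi\mathrm i/3}$ and the disagreement grows exponentially.
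\end{example}

\section{Conclusions}\label{sec:conclusions}

For identical linear hybrid agents on distinct flow and jump graphs, one transfer matrix per dwell-time pattern determines the worst case over networks of all sizes. Digraphs with bounded in-degrees lead to a 1-radius, and weighted undirected graphs with spectral bounds lead to a linear matrix inequality. For digraphs with strict degree bounds, two further tests on two-agent networks characterize multi-consensus without any connectivity assumption.

The conditions are exact for classes of graphs, so a particular pair may converge when they fail. The 1-radius is explicit when $p=m=1$ but is hard to compute in general \citep{jp}. We leave open whether a single certificate can replace the family of tests for aperiodic jumps, and which undirected networks converge when the worst growth factor equals one.

\begin{thebibliography}{99}

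\bibitem[Ball et~al.(2016)]{ball} Ball, J.A., Groenewald, G., ter Horst, S., 2016. Bounded real lemma and structured singular value versus diagonal scaling: the free noncommutative setting. Multidimens. Syst. Signal Process. 27.

\bibitem[Barioni et~al.(2026)]{barioni} Barioni, A.E.D., Montanari, A.N., Motter, A.E., 2026. Generalized master stability for phase-locked states in heterogeneous delay-coupled networks. arXiv:2608.10076.

\bibitem[Berger and Wang(1992)]{berger} Berger, M.A., Wang, Y., 1992. Bounded semigroups of matrices. Linear Algebra Appl. 166, 21--27.

\bibitem[Berner et~al.(2021)]{berner} Berner, R., Mehrmann, V., Sch\"oll, E., Yanchuk, S., 2021. The multiplex decomposition: an analytic framework for multilayer dynamical networks. arXiv:2103.10373.

\bibitem[Bragagnolo et~al.(2014)]{bragagnolo} Bragagnolo, M.C., Mor\u{a}rescu, I.-C., Daafouz, J., Riedinger, P., 2014. LMI sufficient conditions for the consensus of linear agents with nearly-periodic resets. Proc. American Control Conference.

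\bibitem[Caughman and Veerman(2006)]{caughman} Caughman, J.S., Veerman, J.J.P., 2006. Kernels of directed graph Laplacians. Electron. J. Combin. 13, R39.

\bibitem[Chen and Zhou(2000)]{chen} Chen, Q., Zhou, X., 2000. Characterization of joint spectral radius via trace. Linear Algebra Appl. 315, 175--188.

\bibitem[Colla and Hendrickx(2022)]{colla} Colla, S., Hendrickx, J.M., 2022. Automatic performance estimation for decentralized optimization. arXiv:2203.05963.

\bibitem[Cristofaro and Mattioni(2021)]{cm21} Cristofaro, A., Mattioni, M., 2021. Hybrid consensus for multi-agent systems with time-driven jumps. arXiv:2110.14277.

\bibitem[Cristofaro and Mattioni(2024)]{cm24} Cristofaro, A., Mattioni, M., 2024. Multiconsensus control of homogeneous LTI hybrid systems under time-driven jumps. Automatica.

\bibitem[Dahleh and Ohta(1988)]{dahleh} Dahleh, M.A., Ohta, Y., 1988. A necessary and sufficient condition for robust BIBO stability. Systems Control Lett. 11, 271--275.

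\bibitem[del Genio et~al.(2022)]{delgenio} del Genio, C.I., Faci-L\'azaro, S., G\'omez-Garde\~nes, J., Boccaletti, S., 2022. Mean-field nature of synchronization stability in networks with multiple interaction layers. arXiv:2203.01673.

\bibitem[Fan et~al.(1991)]{fan} Fan, M.K.H., Tits, A.L., Doyle, J.C., 1991. Robustness in the presence of mixed parametric uncertainty and unmodeled dynamics. IEEE Trans. Automat. Control 36, 25--38.

\bibitem[Fax and Murray(2004)]{fax} Fax, J.A., Murray, R.M., 2004. Information flow and cooperative control of vehicle formations. IEEE Trans. Automat. Control 49, 1465--1476.

\bibitem[Irving and Sorrentino(2012)]{irving} Irving, D., Sorrentino, F., 2012. Synchronization of dynamical hypernetworks: dimensionality reduction through simultaneous block-diagonalization of matrices. Phys. Rev. E 86, 056102.

\bibitem[Janson(1997)]{janson} Janson, S., 1997. Gaussian Hilbert Spaces. Cambridge University Press.

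\bibitem[Jeter et~al.(2026)]{jeter} Jeter, R., Boateng, A., Porfiri, M., Belykh, I., 2026. Rate-selective synchronization in switching networks: when timing meets structure. arXiv:2611.03355.

\bibitem[Jia(1995)]{jia} Jia, R.-Q., 1995. Subdivision schemes in $L_p$ spaces. Adv. Comput. Math. 3, 309--341.

\bibitem[Jungers(2009)]{jungers} Jungers, R.M., 2009. The Joint Spectral Radius. Springer.

\bibitem[Jungers and Protasov(2011)]{jp} Jungers, R.M., Protasov, V.Y., 2011. Fast methods for computing the $p$-radius of matrices. SIAM J. Sci. Comput. 33, 1246--1266.

\bibitem[Lestas and Vinnicombe(2006)]{lestas} Lestas, I., Vinnicombe, G., 2006. Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems. IEEE Trans. Automat. Control 51, 1613--1625.

\bibitem[Monaco and Ricciardi Celsi(2019)]{monaco} Monaco, S., Ricciardi Celsi, L., 2019. On multi-consensus and almost equitable graph partitions. Automatica 103, 53--61.

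\bibitem[Ogura et~al.(2015)]{ogura} Ogura, M., Preciado, V.M., Jungers, R.M., 2015. Efficient method for computing lower bounds on the $p$-radius of switched linear systems. arXiv:1503.03034.

\bibitem[Pecora and Carroll(1998)]{pecora} Pecora, L.M., Carroll, T.L., 1998. Master stability functions for synchronized coupled systems. Phys. Rev. Lett. 80, 2109--2112.

\bibitem[Shalit and Shamovich(2025)]{shalit} Shalit, O.M., Shamovich, E., 2025. A spectral radius for matrices over an operator space. arXiv:2501.01325.

\bibitem[Sorrentino(2012)]{sorrentino} Sorrentino, F., 2012. Synchronization of hypernetworks of coupled dynamical systems. New J. Phys. 14, 033035.

\bibitem[Vesentini(1968)]{vesentini} Vesentini, E., 1968. On the subharmonicity of the spectral radius. Boll. Un. Mat. Ital. (4) 1, 427--429.

\bibitem[Wang(1996)]{wang} Wang, Y., 1996. Two-scale dilation equations and the mean spectral radius. Random Comput. Dynam. 4, 49--72.

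\bibitem[Wu(2020)]{wu} Wu, C.W., 2020. Synchronization in dynamical systems coupled via multiple directed networks. arXiv:2011.07206.

\end{thebibliography}

\end{document}
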